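\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\hInf}{\widehat{\operatorname{Inf}}}
\newcommand{\cube}{\{0,1\}^{B}}
\newcommand{\einf}{\varepsilon_{\mathrm{inf}}}
\newcommand{\dinf}{\delta_{\mathrm{inf}}}
\newcommand{\dgen}{\delta_{\mathrm{gen}}}

\title{A Short Proof of Truth-Table Generalization for\\ Certifiably Interpretable ReLU-MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that comes with a readable circuit is useful only if that circuit is also right on unseen inputs. Ghoukasian and Kratsios recently proved such a guarantee for their algorithm \textsc{Macchiato}, which learns a $B$-bit Boolean function from $T$ examples in at most $m$ stages. Under influence-recovery conditions, and for residuals depending on at most $\log_2 B$ bits, its sample-splitting variant yields a six-layer ReLU-MLP of width $\mathcal O(mB)$ and error $\mathcal O\bigl(\sqrt{m(B+\log(m/\delta))/T}\bigr)$.

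We prove their statistical theorem with one chain of set inclusions and one union bound. The point is that \emph{every stage errs on a union of cells of the same fixed partition, and that union contains no point of the stage's batch}. The proof needs no concentration inequality, no comparison of empirical and population risks, and no conditioning on earlier stages. It uses fewer hypotheses, applies with or without sample splitting, and improves the error to $\mathcal O\bigl(m(B+\log(m/\delta))/T\bigr)$. We also give short proofs of the accompanying influence-recovery and exact-realization theorems.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One way to obtain an interpretable neural network is to learn a logical formula and then build a network that computes it. \citet{gk2026} carry out this plan for Boolean functions $f:\cube\to\{0,1\}$. Their algorithm, \textsc{Macchiato}, repeatedly selects a few influential coordinates of the current residual, fits a small formula on them, and adds that formula to the predictor modulo two. They establish two kinds of guarantee:
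\begin{enumerate}
\item[(i)] the learned circuit has small error on the whole truth table, provided that the residuals are juntas whose influences are estimated well enough;
\item[(ii)] a ReLU multilayer perceptron (MLP) of fixed depth computes the circuit exactly.
\end{enumerate}

The apparent difficulty in (i) is adaptivity, since both the residual and the selected coordinates depend on the data. The original proof, which is the only one we know of, treats each stage as a new agnostic learning problem. It recovers the influence ranking by a case analysis, shows that the stage formula minimizes empirical risk, and counts the functions on all small coordinate sets. It then conditions on the earlier batches, obtains uniform convergence from Hoeffding's inequality, deduces an excess-risk bound, and specializes the argument to juntas.

Our \textbf{objective} is to prove the same guarantee without these steps. The hypotheses force the relevant sets of the residuals to be \emph{nested}, so that all stages take place on the relevant coordinates of $f$. They also force each stage to fit its batch \emph{exactly}. What remains is a probability estimate that does not mention the algorithm.

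\subsection{Main Contributions}

\paragraph{Truth-Table Accuracy from a Fixed Partition.}
Theorem~\ref{thm:main} contains the main prediction guarantee of \citet{gk2026}, their theorem ``Accuracy under an $S$-junta residual,'' with constant $\sqrt2$. Its proof (Appendix~\ref{app:main}) invokes no other result. Although we aimed only for simplicity, the argument gives more. The rate is $1/T$ in place of $1/\sqrt T$, and the dimension $B$ disappears from the bound. Sample splitting becomes optional, and the separation conditions on unselected coordinates are not needed.

\paragraph{Influence Recovery and Exact Compilation.}
We also reprove the two other theorems in their section of main results. For influence recovery (Theorem~\ref{thm:influence}), a binomial generating function replaces the occupancy lemma. For exact realization (Theorem~\ref{thm:relu}), a single threshold identity handles AND, OR, and XOR. Corollary~\ref{cor:network} then gives the end-to-end statement quoted in the abstract.

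\subsection{Related Work}

\subsubsection{Connections to Occam's Razor}
Our union bound is the classical argument of \citet{blumer1987} for consistent hypotheses from a finite class, and the faster rate is the usual benefit of that argument. It can also be read as a crude bound on the missing mass, for which \citet{mcallester2003} prove much finer inequalities. Our contribution is the reduction of the adaptive, multi-stage procedure to this setting, with one class for all stages.

\subsubsection{Connections to Junta Learning}
It is standard to learn a junta by finding its relevant variables and then reading its table off the examples; see \citet{mossel2004}. Detecting relevant variables through bit flips that change the label is also familiar, for example from \citet[Section~5]{kanade2013}. The fact that irrelevant coordinates have empirical influence exactly zero is already used by \citet{gk2026}, and we keep it.

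\subsubsection{Connections to Threshold Logic}
The algorithm and the network analyzed here are those of \citet{gk2026}. To verify the network we write parity as an alternating sum of thresholds, a classical device of threshold logic; see \citet{muroga1971} for that subject.

\subsection*{Paper Organization}
Sections~\ref{sec:setting} and~\ref{sec:training} fix notation and recall the algorithm. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} discusses their scope. Appendices~\ref{app:stat} and~\ref{app:relu} contain the complete proofs.

\section{Problem Setting and Preliminaries}
\label{sec:setting}

\subsection{Learning from a Partial Truth Table}
Fix $f:\cube\to\{0,1\}$ and a probability measure $\mu$ on $\cube$. The learner sees independent points $X_1,\ldots,X_T\sim\mu$ together with their labels $f(X_j)$. The error of a predictor $H$ is
\[
\mathcal R(H):=\mu\{x:H(x)\neq f(x)\}.
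\]
For uniform $\mu$ this is the truth-table error. Allowing general $\mu$ costs nothing in our proofs. We write $[k]:=\{1,\ldots,k\}$, and $\log$ is the natural logarithm.

\subsection{Juntas, Cells, and Influences}
Let $x^{\oplus i}$ be $x$ with bit $i$ flipped. For a Boolean function $h$ on $\cube$, put
\[
\Rel(h):=\{i\in[B]:h(x)\neq h(x^{\oplus i})\text{ for some }x\},
\qquad
\Inf_i(h):=\mu\{x:h(x)\neq h(x^{\oplus i})\}.
\]
We call $h$ an \emph{$S$-junta} if $|\Rel(h)|\leq S$. Prescribing the bits indexed by $J\subseteq[B]$ partitions the cube into $2^{|J|}$ sets, the \emph{$J$-cells}. We say that $h$ \emph{depends only on $J$} if it is constant on each $J$-cell, or equivalently if $\Rel(h)\subseteq J$.

A \emph{literal} is a function $x_j$ or $1-x_j$, a \emph{term} is an AND of literals, and a \emph{sum of products} (SOP) is an OR of terms. Given a partially specified truth table, the logic minimizer \textsc{Espresso} returns an SOP that matches all specified entries. Nothing else about it is used.

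\section{Combinatorial Training from Partial Truth Tables}
\label{sec:training}

\textsc{Macchiato} has a stage budget $m\geq1$, a coordinate budget $K\in[B]$, and a threshold $\tau\geq0$. Stage $t$ uses a batch $D^{(t)}$ of $n$ training points, whose indices are fixed in advance. In the \emph{sample-splitting} version, $T\geq m$ and the batches are disjoint blocks of length $n=\lfloor T/m\rfloor$. In the \emph{unsplit} version, every batch is the whole sample and $n=T$.

\paragraph{How the inference algorithm works.}
Set $H_0:=0$. Whenever $H_{t-1}$ is defined, let $r_t:=f\oplus H_{t-1}$ be the residual. For $t=1,\ldots,m$:
\begin{enumerate}
\item Compute estimates $\hInf_i(r_t)$ and set $C_t:=\{i:\hInf_i(r_t)>\tau\}$. Stop if $r_t$ vanishes on $D^{(t)}$ or if $C_t=\varnothing$.
\item Let $J_t$ consist of the $\min\{K,|C_t|\}$ members of $C_t$ with the largest estimates, preferring smaller indices in a tie.
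\item Label each $J_t$-cell by the strict majority of the values of $r_t$ at the batch points in that cell. Leave the cell unspecified if there is no strict majority.
\item Let $F_t$ be the SOP in the variables $J_t$ that \textsc{Espresso} returns for this table. Set $H_t:=H_{t-1}\oplus F_t$, and call stage $t$ \emph{completed}.
\end{enumerate}
The output is $H_M=F_1\oplus\cdots\oplus F_M$, where $M\leq m$ is the number of completed stages. As in \citet{gk2026}, the guarantees concern completed stages and make no claim when $M=0$.

\paragraph{The influence estimator.}
The estimate $\hInf_i(r_t)$ is the fraction of pairs $\{x,x^{\oplus i}\}$ contained in the batch on which $r_t$ takes both values, or zero if there are no such pairs. An irrelevant coordinate thus has estimate zero. Since $\tau\geq0$,
\begin{equation}
\label{eq:nofalse}
C_t\subseteq\Rel(r_t).
\end{equation}
Any other estimator that vanishes on irrelevant coordinates may be substituted, including the paired estimator of Section~\ref{sec:influence}.

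\section{Main Results}
\label{sec:main}

We state the statistical guarantees first and the neural realization second. Theorem~\ref{thm:main} is the main result. The proofs of the three theorems are independent of one another.

\subsection{Statistical Guarantees}

\subsubsection{Influence Recovery from Paired Samples}
\label{sec:influence}
In the paired model of \citet{gk2026}, one draws $Z_1,\ldots,Z_N\sim\mu$ and uniform indices $I_1,\ldots,I_N\in[B]$, all independently. Let $N_i:=|\{k:I_k=i\}|$. Let $\hInf^{\mathrm{pair}}_i(h)$ be the fraction of these $N_i$ indices $k$ for which $h(Z_k)\neq h(Z_k^{\oplus i})$, or zero if $N_i=0$.

\begin{theorem}[Influence recovery]
\label{thm:influence}
Let $\mathcal H$ be a nonempty class of Boolean functions on $\cube$, and let $\varepsilon,\delta\in(0,1)$. If $N\geq 2B\varepsilon^{-2}\log(2B|\mathcal H|/\delta)$, then with probability at least $1-\delta$,
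\[
\bigl|\hInf^{\mathrm{pair}}_i(h)-\Inf_i(h)\bigr|\leq\varepsilon
\qquad\text{for all }i\in[B]\text{ and }h\in\mathcal H.
\]
For the class of $S$-juntas, $1\leq S\leq B$, it suffices that
$N\geq2B\varepsilon^{-2}\bigl(2^S+S\log\frac{eB}{S}+\log\frac{2B}{\delta}\bigr)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:influence}.
\end{proof}

\subsubsection{Nested Residuals and Truth-Table Accuracy}
Let $J_t^\star$ be the set that stage $t$ would select from the true influences. That is, among the coordinates with $\Inf_i(r_t)>\tau$, it contains the $K$ most influential, or all of them if there are fewer than $K$. Fix $1\leq S\leq K$ and $\einf,\dinf\in(0,1)$.

\begin{assumption}[Stage-wise influence accuracy]
\label{ass:accuracy}
With probability at least $1-\dinf$,
\begin{equation}
\label{eq:accuracy}
\bigl|\hInf_i(r_t)-\Inf_i(r_t)\bigr|\leq\einf
\qquad\text{for all }i\in[B]\text{ and all completed }t.
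\end{equation}
\end{assumption}

\begin{assumption}[Junta residuals with a margin]
\label{ass:junta}
At each completed stage $t$:
\begin{enumerate}
\item[(a)] $r_t$ depends only on $J_t^\star$, and $|J_t^\star|\leq S$;
\item[(b)] $\Inf_i(r_t)>\tau+\einf$ for every $i\in J_t^\star$.
\end{enumerate}
\end{assumption}

All of these are hypotheses of the original theorem. Assumption~\ref{ass:accuracy} is its influence-accuracy assumption, (a) is its junta hypothesis, and (b) is the first inequality of its top-$K$ separation assumption. We omit the other separation conditions.

\begin{theorem}[Accuracy under an $S$-junta residual]
\label{thm:main}
Run either version of \textsc{Macchiato} under Assumptions~\ref{ass:accuracy} and~\ref{ass:junta}, and let $\dgen\in(0,1)$. With probability at least $1-\dinf-\dgen$, all completed stages $t$ satisfy
\begin{equation}
\label{eq:fast}
\mathcal R(H_t)\leq\eta:=\frac{2^S\log2+\log(m/\dgen)}{n}.
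\end{equation}
In particular, on the same event, the sample-splitting version satisfies
\begin{equation}
\label{eq:original}
\mathcal R(H_t)\leq
\sqrt2\,\sqrt{\frac{m\bigl(2^S+S\log\frac{eB}{S}+\log\frac{m}{\dgen}\bigr)}{T}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Inequality~\eqref{eq:original} is the conclusion of \citet{gk2026}, with their universal constant made explicit. The proof shows that the error set of $H_t$ is a union of $\Rel(f)$-cells that misses $D^{(t)}$. These unions are determined by $f$ before any data are drawn, so the dependence of one stage on another plays no role.

\begin{remark}[The unsplit algorithm]
Without splitting, the same observation shows that $r_2$ vanishes on the entire sample whenever \eqref{eq:accuracy} holds and stage $1$ is completed. The algorithm then stops with $M=1$. Only one batch enters the union bound, and \eqref{eq:fast} improves to $\mathcal R(H_1)\leq(2^S\log2+\log(1/\dgen))/T$.
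\end{remark}

\subsection{Certifiably Interpretable Neural Realization}
\label{sec:relu}

Let $M\geq1$. Before compiling, the algorithm deletes redundant terms from each nonconstant $F_t$ until none remain. It writes a constant $F_t$ as $x_j\wedge(1-x_j)$ or $x_j\vee(1-x_j)$ for some $j\in J_t$. Denote the resulting SOPs by
\[
F_t=\bigvee_{q=1}^{Q_t}\bigwedge_{\ell=1}^{L_{t,q}}z_{t,q,\ell},
\]
where the $z_{t,q,\ell}$ are literals, and put $P:=\sum_{t=1}^M Q_t$.

\paragraph{How the compilation works.}
With $\sigma(u):=\max\{u,0\}$, the network $\widehat H_M$ of \citet{gk2026} has the following layers after the input.
\begin{enumerate}
\item The units $\sigma(x_j)$ and $\sigma(1-x_j)$, for $j\in[B]$.
\item For each term, the units $\sigma(s_{t,q}-L_{t,q}+1)$ and $\sigma(s_{t,q}-L_{t,q})$. Here $s_{t,q}$ is the sum of the first-layer units corresponding to the literals of that term.
\item For each stage, the units $\sigma(c_t)$ and $\sigma(c_t-1)$, where
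\[
c_t:=\sum_{q=1}^{Q_t}\bigl[\sigma(s_{t,q}-L_{t,q}+1)-\sigma(s_{t,q}-L_{t,q})\bigr].
\]
\item The units $h_k:=\sigma(s-k)$ for $0\leq k<M$, where $s:=\sum_{t=1}^M[\sigma(c_t)-\sigma(c_t-1)]$.
\item The output $\widehat H_M:=\sigma\bigl(h_0+2\sum_{k=1}^{M-1}(-1)^kh_k\bigr)$.
\end{enumerate}

\begin{theorem}[Exact neural realization]
\label{thm:relu}
The network $\widehat H_M$ is a ReLU-MLP with five non-input layers, of widths $(2B,2P,2M,M,1)$, and it equals $H_M$ on $\cube$. On the cube, the difference of each pair of units in layer 2 computes its term, and the difference of each pair in layer 3 computes its stage formula $F_t$. The last activation may be omitted.
\end{theorem}

Combining Theorems~\ref{thm:main} and~\ref{thm:relu} gives the guarantee for the trained network.

\begin{corollary}[Guarantee for the compiled network]
\label{cor:network}
In Theorem~\ref{thm:main}, use sample splitting and suppose that $S\leq\log_2B$. With probability at least $1-\dinf-\dgen$, the following holds whenever $M\geq1$. The network $\widehat H_M$ has six layers including the input, has width at most $2mB$, and satisfies
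\[
\mathcal R(\widehat H_M)
\leq\min\left\{1,\frac{2m(B+\log(m/\dgen))}{T}\right\}
\leq\sqrt{\frac{2m(B+\log(m/\dgen))}{T}}.
\]
\end{corollary}
\begin{proof}[Proofs]
See Appendix~\ref{app:relu}.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under the junta-residual hypothesis, \textsc{Macchiato} is a consistent learner on one fixed partition with at most $2^S$ cells. Its generalization guarantee follows from this fact by counting.

Two limits should be kept in view. First, like the original theorem, Theorem~\ref{thm:main} takes influence accuracy as a hypothesis. Theorem~\ref{thm:influence} concerns paired samples and does not verify that hypothesis for ordinary ones. Second, the longer argument of \citet{gk2026} also yields a supplementary bound, stated in their appendix, for residuals with nonzero projection error. We do not reprove that bound, since a stage need not fit its batch in that case. It would be interesting to find natural conditions under which the projection errors decrease from stage to stage when $|\Rel(f)|>K$.

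\appendix

\section{Proofs of the Statistical Guarantees}
\label{app:stat}

\subsection{Proof of Influence Recovery}
\label{app:influence}

This subsection is not used in the proof of the main theorem. It relies on the inequality of \citet{hoeffding1963}: the average of $q\geq1$ independent $\{0,1\}$-valued variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2q\varepsilon^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:influence}]
Fix $h$ and $i$. Given $I_1,\ldots,I_N$, the estimate errs by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2N_i}$, a bound that is trivially valid also for $N_i=0$. Since $N_i$ is binomial with parameters $N$ and $1/B$, the unconditional probability is at most
\[
2\,\mathbb E\,e^{-2\varepsilon^2N_i}
=2\Bigl(1-\frac{1-e^{-2\varepsilon^2}}{B}\Bigr)^{N}
\leq2e^{-N\varepsilon^2/(2B)}
\leq\frac{\delta}{B|\mathcal H|}.
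\]
Here we used $1-e^{-2u}\geq u/2$ on $[0,1]$, which follows from concavity. Now sum over $h$ and $i$. The last assertion follows because there are at most $\binom BS2^{2^S}\leq(eB/S)^S2^{2^S}$ $S$-juntas.
\end{proof}

\subsection{Proof of Truth-Table Accuracy}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $|\Rel(f)|\leq S$: since $r_1=f$, Assumption~\ref{ass:junta}(a) otherwise allows no completed stage. Let $\mathcal U$ be the family of all unions of $\Rel(f)$-cells. This family is not random, and $|\mathcal U|\leq2^{2^S}$.

\medskip\noindent
\emph{Step 1: the error set of $H_t$ belongs to $\mathcal U$ and misses $D^{(t)}$.}
Suppose that \eqref{eq:accuracy} holds, and let $t$ be a completed stage. Then
\[
\Rel(r_t)\subseteq J_t^\star\subseteq C_t\subseteq\Rel(r_t).
\]
The first inclusion is Assumption~\ref{ass:junta}(a), the second follows from Assumption~\ref{ass:junta}(b) and \eqref{eq:accuracy}, and the third is \eqref{eq:nofalse}. These sets therefore coincide and have at most $S\leq K$ elements, so $J_t=C_t=\Rel(r_t)$.

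Thus $r_t$ is constant on each $J_t$-cell. The vote in every cell visited by the batch is unanimous, so $F_t=r_t$ on $D^{(t)}$. Hence
\[
r_{t+1}=f\oplus H_t=r_t\oplus F_t
\]
vanishes on $D^{(t)}$. It also depends only on $J_t=\Rel(r_t)$, because $r_t$ and $F_t$ do. The same is true at all earlier stages, which gives
\[
\Rel(r_{t+1})\subseteq\Rel(r_t)\subseteq\cdots\subseteq\Rel(r_1)=\Rel(f).
\]
So the set $\{H_t\neq f\}=\{r_{t+1}=1\}$ belongs to $\mathcal U$ and contains no point of $D^{(t)}$.

\medskip\noindent
\emph{Step 2: every batch meets every large member of $\mathcal U$.}
A fixed set $U$ with $\mu(U)>\eta$ is missed by a given batch with probability $(1-\mu(U))^n\leq e^{-n\eta}$. The probability that one of the $m$ batches misses some such $U\in\mathcal U$ is therefore at most
\[
m\,2^{2^S}e^{-n\eta}=\dgen.
\]
If this does not happen and \eqref{eq:accuracy} holds, Step~1 gives $\mathcal R(H_t)\leq\eta$ for all completed $t$. This proves \eqref{eq:fast} with probability at least $1-\dinf-\dgen$.

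Finally, $\mathcal R(H_t)\leq\min\{1,\eta\}\leq\sqrt\eta$. With sample splitting we have $n\geq T/(2m)$, and \eqref{eq:original} follows since $\log2\leq1$ and $S\log(eB/S)\geq0$.
\end{proof}

\section{Proofs for the Neural Realization}
\label{app:relu}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Each preactivation is an affine function of the preceding layer, and the widths can be read off the construction. For integers $u$ and $k$,
\begin{equation}
\label{eq:threshold}
\sigma(u-k+1)-\sigma(u-k)=\mathbf 1\{u\geq k\}.
\end{equation}
Fix $x\in\cube$. Layer 1 lists the values of the literals. By \eqref{eq:threshold} with $k=L_{t,q}$, each difference in layer 2 is the value of its term. Thus $c_t$ counts the true terms of $F_t$, and by \eqref{eq:threshold} with $k=1$ the difference in layer 3 is $F_t(x)$. Hence $s=\sum_tF_t(x)\in\{0,\ldots,M\}$. Put $h_M:=\sigma(s-M)=0$. Applying \eqref{eq:threshold} once more,
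\[
h_0+2\sum_{k=1}^{M-1}(-1)^kh_k
=\sum_{k=1}^{M}(-1)^{k-1}(h_{k-1}-h_k)
=\sum_{k=1}^{s}(-1)^{k-1}
=s\bmod2.
\]
This is $H_M(x)$, and the final $\sigma$ leaves it unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
Work on the event used in the proof of Theorem~\ref{thm:main}, on which $1\leq|J_t|\leq S$ for all completed $t$. In an SOP without redundant terms, each term is the only true term on some $J_t$-cell. Hence $Q_t\leq2^{|J_t|}\leq B$. The same bound holds for constant $F_t$, where $Q_t\leq2$. Therefore $P\leq mB$, and every layer has width at most $2mB$. By Theorem~\ref{thm:relu}, $\mathcal R(\widehat H_M)=\mathcal R(H_M)$. Now apply \eqref{eq:fast} with $2^S\leq B$ and $n\geq T/(2m)$.
\end{proof}

\end{document}
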